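\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\polylog}{polylog}

\title{On Sampling Redistricting Plans Around a Lake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReCom is known to mix slowly on a ring that is two vertices wide. We show that the ring need not be thin. Remove a central $\ell\times\ell$ lake from the $n\times n$ grid, where $n,\ell$ are multiples of $8$ and $\ell\le n/3$, and divide the rest into $k\le n/\polylog n$ districts of exactly $s$ vertices. If $4\nmid k$ and $\ell\ge\sqrt s\,\polylog n$, then reversible ReCom needs $\exp(\ell^2/(s\polylog n))$ steps to mix from almost every starting plan. Up to logarithms, the exponent is the number of districts that would fit in the lake. The main step is a Gaussian tail bound, up to logarithms, for the diameters of districts under the balanced spanning tree distribution. It also holds on the grid with no lake.
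\end{abstract}

\section{Introduction}

A standard test for gerrymandering compares a districting plan with an ensemble of random plans. The territory is modeled as a graph, and a plan as a partition of that graph into connected districts of equal population. The ensemble is often produced by ReCom \cite{DDS21}, a Markov chain that merges two adjacent districts and splits their union along a random spanning tree. Its reversible versions \cite{CDRR22,ACHHM23} can be run with the following stationary distribution.

\begin{definition}[Balanced spanning tree distribution]
Let $G=(V,E)$ have $ks$ vertices. A \emph{plan} is a partition of $V$ into $k$ connected \emph{districts} $P_1,\dots,P_k$ of exactly $s$ vertices each. The distribution $\mu$ gives it probability proportional to $\prod_iT(G[P_i])$, where $T(H)$ is the number of spanning trees of $H$.
\end{definition}

Charikar, Liu, Liu and Vuong \cite{CLLV22} gave an exponential lower bound on the mixing time of ReCom with three districts on a square ring of width two. Their proof follows the average position of the missing edges along the two lanes of the ring. This average can barely move until some district is squeezed into a single lane. Both the statistic and the cost of the squeeze rely on the width being two. Real territories are many districts wide, but they do contain holes, such as lakes. This suggests a question.

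\begin{question}\label{q:hole}
Is the ring slow because it is thin, or because it has a hole? Can one lake in an otherwise ordinary grid slow ReCom down, and how large must the lake be?
\end{question}

We show that one lake is enough, once it has the area of polylogarithmically many districts.

\begin{definition}[Grid with a lake]\label{def:lake}
Let $n$ and $\ell$ be multiples of $8$ with $0\le\ell\le n/3$. Let $G$ be the $n\times n$ grid with the concentric $\ell\times\ell$ square, the \emph{lake}, removed. Let $k$ divide $n^2-\ell^2$ and put $s=(n^2-\ell^2)/k$. We assume throughout that $n$ exceeds an absolute constant, that
\[
k\le n/\log^{10}n,\qquad\text{and that either }\ \ell=0\ \text{ or }\ \ell\ge\sqrt s\,\log n .
\]
\end{definition}

\begin{theorem}\label{thm:slow}
In the setting of Definition~\ref{def:lake}, suppose that $4\nmid k$ and $\ell\ge r\sqrt s\,\log^{60}n$ for an integer $r\ge2$. Consider any Markov chain on plans that preserves $\mu$ and changes at most $r$ districts in each step. Put
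\[
t^*=\exp\Bigl(\frac{\ell^2}{r^2s\log^{22}n}\Bigr).
\]
For every starting plan outside a set of $\mu$-measure at most $1/t^*$, and every $t\le t^*$, the law of the plan at time $t$ is at total variation distance at least $\frac12-\frac1{t^*}$ from $\mu$.
\end{theorem}

Reversible ReCom has $r=2$. The proof is unchanged if the state also records a spanning tree of each district, as in Forest ReCom \cite{ACHHM23}. For an example, let $n=3\ell$, let $k$ be odd with $32\log^{120}n\le k\le n/\log^{10}n$, and let $\ell$ be a multiple of $8k$. Then $t^*=\exp(k/(32\log^{22}n))$. On the same instances, rejection sampling takes time $\exp(O(k\log^8n))$ (Corollary~\ref{cor:fraction}). So reversible ReCom can gain at most a polylogarithmic factor in the exponent over rejection sampling.

The obstruction is a conserved quantity, which we call the \emph{flux}. It is the sum of the mean angular positions of the districts around the lake, modulo one turn. A step can change the flux only if the districts being redrawn encircle the lake. This requires a long district, which leads to a second question.

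\begin{question}\label{q:compact}
When there are many districts, does $\mu$ make every one of them geometrically compact?
\end{question}

Our main technical result answers this up to logarithmic factors. The \emph{diameter} of a district is the longer side of its bounding box, so it is always at least $\sqrt s$.

\begin{theorem}\label{thm:compact}
In the setting of Definition~\ref{def:lake}, which includes the plain grid $\ell=0$, every $\lambda\ge\log^{60}n$ satisfies
\[
\mu\bigl(\text{some district has diameter at least }\lambda\sqrt s\bigr)\le\exp\bigl(-\lambda^2/\log^{21}n\bigr).
\]
\end{theorem}

Exact balance is what makes this difficult. Without it, one expects a district of length $\lambda\sqrt s$ and area $s$ to cost a factor $e^{-\Omega(\lambda^2)}$. But our lower bound on the probability of balance is only $e^{-k\polylog n}$, and $\lambda^2=O(k)$. Dividing one bound by the other gives nothing, even for the largest lake. We therefore pay for balance only inside a small window, while freezing the forest outside it. A window with room for $g$ districts costs $e^{g\polylog n}$, provided that its boundary is well behaved. The estimate in one window then supplies a well-behaved boundary for a window half as large.

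Theorem~\ref{thm:slow} has three restrictions worth stressing. It concerns exact balance, since a population tolerance lets the flux drift. It does not cover the original, non-reversible ReCom, whose stationary distribution is unknown. Finally, we need $4\nmid k$ to show that the flux is not concentrated on one value. We have not optimized the powers of $\log n$, and the results are purely asymptotic.

\paragraph{Related work}
The closest result is that of \cite{CLLV22}, and the flux is a two-dimensional version of their average gap position. Their thin ring with $k=3$ lies outside our range of parameters. Tucker-Foltz \cite{TF23} and Emre, Jerison and Veomett \cite{EJV26} construct plans from which ReCom cannot move. Those are special starting points, whereas Theorem~\ref{thm:slow} concerns almost all of them. Frieze and Pegden \cite{FP23} prove lower bounds for a chain that moves single vertices. The Balanced Up-Down walk \cite{ACH26} may change many districts in one step, so our theorem does not apply to it.

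Cannon, Pegden and Tucker-Foltz \cite{CPT24} proved the conjecture of \cite{CLLV22} that balanced partitions of a grid have inverse polynomial probability for constant $k$. We follow them in using Wilson's algorithm on the dual graph, and in obtaining exact balance from symmetry. Procaccia and Tucker-Foltz \cite{PT22} and Tapp \cite{Tap21} relate the weight of a plan to its total boundary length. We know of no earlier bound on the diameters of individual districts when $k$ grows.

Two further ideas are borrowed. Invariants attached to holes are classical for dimers \cite{STCR95,MS01}, and combining a conserved center of mass with a symmetry is familiar in physics \cite{LSM61,SFLLM05}. The descent through windows is modeled on the proofs of local laws for Coulomb gases by screening \cite{Leb17,AS21}.

\paragraph{Organization}
Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:slow} defines the flux and derives Theorem~\ref{thm:slow} from Theorem~\ref{thm:compact}. Section~\ref{sec:compact} proves Theorem~\ref{thm:compact}, given a bound on the cost of balance in a window. Section~\ref{sec:fraction} proves that bound.

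\section{Preliminaries}\label{sec:prelim}

We draw each vertex as a unit square with integer corners, so that vertex sets are regions of the plane and $G\subseteq[0,n]^2$. We write $\partial P$ for the topological boundary of a region $P$. Each edge of $G$ is crossed by a unit lattice segment, its \emph{dual edge}. Distances are in the $\ell_\infty$ norm, and all implied constants are absolute. Definition~\ref{def:lake} gives
\begin{equation}\label{eq:ks}
s\ge n\qquad\text{and}\qquad k/s=O(\log^{-20}n).
\end{equation}

A \emph{balanced forest} is a spanning forest of $G$ whose trees all have $s$ vertices. Let $Z$ be the number of them. We have $Z>0$, because a connected union of disjoint aligned $2\times2$ squares has a Hamiltonian cycle. The components of a uniform balanced forest have law $\mu$. A plan \emph{cuts} an edge if the ends of the edge lie in different districts.

\subsection{Uniform Spanning Trees}

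In a connected plane multigraph, the duals of the edges missing from a spanning tree form a spanning tree of the dual graph. Wilson's algorithm \cite{Wil96} generates a uniform spanning tree as follows. Start from a root, and take the vertices in any fixed order. From each one, run a random walk until it hits the current tree, and add its loop erasure. We also use two standard facts.

\begin{fact}[{\cite{FM92}; see \cite[Chapter 10]{LP16}}]\label{fact:dom}
Let $D_1,D_2,\dots$ be vertex-disjoint connected subgraphs of a finite connected multigraph $H$. The restriction of a uniform spanning tree of $H$ to $\bigcup_iD_i$ is stochastically dominated by the union of independent uniform spanning trees of the $D_i$.
\end{fact}

This is usually stated for one connected subgraph. To get the form above, join the $D_i$ by bridges.

\begin{fact}[{see \cite{LL10}}]\label{fact:hit}
Let $\rho\ge1$. Suppose that a lattice path starts within distance $2\rho$ of $z\in\Z^2$ and reaches distance $10\rho$ from $z$. With probability $\Omega(1)$, simple random walk from $z$ hits the path before reaching distance $10\rho$ from $z$.
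\end{fact}

\subsection{Dyadic Tilings}

A \emph{dyadic square} has the form $[ia,(i+1)a]\times[ja,(j+1)a]$, where $a\ge1$ is a power of two and $i,j\in\Z$. Its sides are \emph{dyadic segments}.

\begin{lemma}\label{lem:tiles}
Let $a_0\in\{1,4\}$. Given $m\ge1$ dyadic segments of length at least $a_0$ in $[0,n]^2$, we can cover $[0,n]^2$ by $O(m\log n)$ non-overlapping dyadic \emph{tiles} of side at least $a_0$ so that:
\begin{enumerate}
\item the side lengths of adjacent tiles differ by a factor of at most $2$;
\item no segment meets the interior of a tile;
\item if a side of a tile overlaps one of the segments, then it is no longer than that segment.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from the smallest dyadic square containing $[0,n]^2$. Split a square $Q$ into four whenever its side exceeds $a_0$ and the concentric square $3Q$ contains an endpoint of a segment. This splits $O(m)$ squares of each size. If $Q$ were at least four times as long as an adjacent tile with parent $Q'$, then $3Q'\subseteq3Q$, so $Q$ would have been split. A tile violating (2) or (3) would have side greater than $a_0$ and would contain a whole segment, so it too would have been split.
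\end{proof}

\section{ReCom is torpidly mixing around a lake}\label{sec:slow}

Let $\vartheta(v)\in\R/\Z$ be the angle of the center of $v$ about the center of the lake, measured in turns. A \emph{lift} on a vertex set $S$ is a function $\tilde\vartheta:S\to\R$ that is congruent to $\vartheta$ modulo $1$ and changes by less than $1/2$ along every edge of $G[S]$. A lift exists if no cycle of $G[S]$ winds around the lake. In particular, it exists if every component of $S$ has diameter less than $\ell$. On a connected set it is unique up to adding an integer.

\begin{definition}[Flux]
If every district $P_i$ of a plan $X$ has a lift $\tilde\vartheta_i$, the \emph{flux} of $X$ is
\[
\Phi(X)=\sum_{i=1}^k\frac1s\sum_{v\in P_i}\tilde\vartheta_i(v)\ \in\ \R/\Z .
\]
\end{definition}

The choice of lifts does not matter, because each district has exactly $s$ vertices.

\begin{lemma}\label{lem:flux}
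Suppose that all districts of $X$ have diameter less than $\ell/r$, and that $Y$ differs from $X$ in at most $r$ districts. Then $\Phi(X)$ and $\Phi(Y)$ are defined and equal.
\end{lemma}

\begin{proof}
Let $S$ be the union of the districts that change. Its components have diameter less than $\ell$, so $S$ has a lift $\tilde\vartheta$. Use this lift for both the old and the new districts in $S$. In each plan they contribute $\frac1s\sum_{v\in S}\tilde\vartheta(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
A quarter turn about the center of the lake preserves $\mu$ and adds $k/4$ to the flux. Since $4\nmid k$, every value of the flux has probability at most $1/2$.

Call a plan \emph{bad} if some district has diameter at least $\ell/r$. By Theorem~\ref{thm:compact} with $\lambda=\ell/(r\sqrt s)$, bad plans have measure at most $(t^*)^{-\log n}$. The chain started from $\mu$ therefore visits a bad plan by time $t^*$ with probability at most $(t^*)^{-2}$. By Markov's inequality, outside a set of starting plans $X$ of measure at most $1/t^*$, the probability of such a visit is at most $1/t^*$. For these $X$, Lemma~\ref{lem:flux} shows that the flux at any time $t\le t^*$ equals $\Phi(X)$ with probability at least $1-1/t^*$. Under $\mu$ this event has probability at most $1/2$.
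\end{proof}

\section{Districts are compact}\label{sec:compact}

The proof of Theorem~\ref{thm:compact} uses two properties of a square window. The window is \emph{tame} if few districts meet its boundary, and \emph{crowded} if district boundaries often run close together inside it. We show three things:
\begin{enumerate}
\item a window is very unlikely to be both tame and crowded;
\item a window that is tame and not crowded contains a tame window of half the size;
\item a long district crowds some small window.
\end{enumerate}
A window containing all of $G$ is tame, so these statements together exclude long districts.

\begin{definition}[Windows]
A \emph{scale} is a power of two $L<2n$ such that $g:=L^2/s\ge\log^{90}n$. A \emph{window} of scale $L$ around a vertex $x$ is a square $W$ of side $8L$ with the following properties. Its center lies in $(4\Z)^2$, within distance $L$ of the center of $x$. Each of its side lines is at distance at least $L/100$ from every parallel side line of $[0,n]^2$ and of the lake.
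\end{definition}

Note that $g\le5k$. Let $R=V\cap W$. This is a connected rectilinear region with at most eight sides and perimeter at most $64L$. Its sides have length at least $L/100$, and non-adjacent sides are at least that far apart. The only exception is a small lake lying entirely inside $W$, whose sides have length $\ell$. A side is \emph{open} if it lies on $\partial W$, and \emph{closed} if it lies on $\partial G$. The \emph{ring} is the set of vertices of $V\setminus R$ adjacent to $R$. It consists of one path along each open side.

Put $d=2^{16}$ and $w=L/\log^{21}n$. Once and for all, divide each side into \emph{stretches} of length between $d$ and $2d$, with endpoints in $(4\Z)^2$. Group consecutive stretches of a side into \emph{sectors} of length between $w$ and $3w$. A side of the lake that is shorter than $w$ forms a single sector. There are $O(\log^{21}n)$ sectors.

\begin{definition}[Tame windows]
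Given a balanced forest $F$, let $J_I$ be the number of districts that contain a ring vertex along the sector $I$. The window is \emph{tame} if
\begin{itemize}
\item[(T1)] $\sum_IJ_I^2\le g$, and
\item[(T2)] the vertices within distance $10d$ of any one ring vertex lie in at most two districts.
\end{itemize}
\end{definition}

By (T1) and Cauchy--Schwarz,
\begin{equation}\label{eq:J}
J:=1+\sum_IJ_I=O(\sqrt g\,\log^{11}n)\le g/\log^{30}n .
\end{equation}
Hence at most $|R|/s+J\le65g$ districts meet $R$ or the ring.

Let $A(F)$ be the set of edges of $F$ with no end in $R$, and let
\[
\cA=\{A(F): W\text{ is tame for }F\}.
\]
For $A=A(F)$, a \emph{block} is a component of $(V\setminus R,A)$ that contains a ring vertex. The other components are whole districts. Let $H_A$ be the connected plane multigraph whose vertices are the vertices of $R$ and the contracted blocks, and whose edges are the edges of $G$ with an end in $R$. If $A\in\cA$, then for every balanced forest $F$ with $A(F)=A$, the set $F\setminus A$ is a spanning forest of $H_A$ with at most $65g$ components. Indeed, the number of components is determined by $A$.

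The next proposition bounds the cost of balance in a tame window. We prove it in Section~\ref{sec:fraction}.

\begin{proposition}\label{prop:screen}
For every window, $\sum_{A\in\cA}T(H_A)\le Z\exp(O(g\log^8n))$.
\end{proposition}

Let $D_A$ be the dual of $H_A$, with the faces containing the lake and the exterior of $[0,n]^2$ identified to a \emph{root}. In the interior of $W$, random walk on $D_A$ is simple random walk on $\Z^2$ until it reaches $\partial G$, which belongs to the root.

For a power of two $\rho\le\sqrt s$, a \emph{$\rho$-box} is a closed square of side $2\rho$, with corners in $\rho\Z^2$, that lies in $W$ at distance at least $L/10$ from $\partial W$. Away from $\partial W$, every set of diameter at most $\rho$ lies in some $\rho$-box.

\begin{definition}[Crowded windows]
A \emph{system} for $F$ is a family of disjoint sets of edges of $D_{A(F)}$, none crossing an edge of $F$. We require that the numbers of odd-degree vertices of these sets sum to at most $400g$. For a box $B$, let $N(B)$ be the number of sets with an edge in $B$, plus one if $B$ meets $\partial G$. The \emph{excess} of the system at size $\rho$ is $\sum_B(N(B)-1)_+$, summed over all $\rho$-boxes. The window is \emph{crowded} if some system has excess at least $g\log^9n$ at some size.
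\end{definition}

\begin{lemma}\label{lem:crowd}
For a uniform balanced forest, a given window is both tame and crowded with probability at most $e^{-g}$.
\end{lemma}

\begin{proof}
Fix $A\in\cA$. By Proposition~\ref{prop:screen}, it suffices to show that $W$ is crowded for at most $T(H_A)\exp(-\Omega(g\log^9n))$ balanced forests $F$ with $A(F)=A$.

The edges of $D_A$ that do not cross $F$ form a connected spanning subgraph. It contains a spanning tree $\sigma$ and at most $65g$ further edges. Each $\sigma$ thus arises from at most $n^{O(g)}$ forests. Also $T(D_A)\le n^{O(1)}T(H_A)$, since adding at most one edge turns a spanning tree of $D_A$ into one of the dual of $H_A$.

Take a system with excess at least $g\log^9n$ at size $\rho$, and delete its edges outside $\sigma$. This changes the excess and the number of odd vertices by $O(g)$. A forest with $2j$ odd vertices is a union of $j$ edge-disjoint paths. Decompose each set into paths, and split each path at its vertex nearest the root in $\sigma$. Refining the sets does not reduce the excess. We obtain $O(g)$ edge-disjoint paths, each running from a vertex to one of its ancestors.

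List their endpoints $v_1,v_2,\dots$ in order of increasing depth. Let $\beta_i$ be the branch of $\sigma$ from $v_i$ to the union of the root and the earlier branches. The branches cover the paths. No listed vertex is interior to a branch, so a branch that shares an edge with one of the paths follows that path until the branch ends. Each branch therefore shares edges with at most one path. Let $Y_i$ be the number of boxes that contain an edge of $\beta_i$, and also contain an edge of an earlier branch or a point of $\partial G$. Then
\[
\sum_iY_i\ \ge\ g\log^9n-O(g).
\]

We now bound the probability of this inequality for a uniform spanning tree $\sigma$ of $D_A$, with $\rho$ and the list fixed. Generate the branches by Wilson's algorithm. Suppose that the $i$th walk is in a box containing an earlier edge or a point of $\partial G$. The absorbing set then contains a lattice path from that box to distance $10\rho$: follow the earlier tree toward the root, and continue along $\partial G$ if necessary. Here we use that each component of $\partial G$ has diameter at least $\sqrt s\log n$ or $n$, far more than $\rho$ and than any box that fits in $W$. By Fact~\ref{fact:hit}, the walk is absorbed with probability $\Omega(1)$ before it moves distance $10\rho$. In that time it visits $O(1)$ boxes.

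Hence $\mathbb E[e^{cY_i}\mid\beta_1,\dots,\beta_{i-1}]=O(1)$ for a constant $c>0$. The inequality above has probability at most $\exp(O(g)-cg\log^9n)$. A union bound over the $n^{O(g)}$ lists and the $O(\log n)$ sizes completes the proof.
\end{proof}

\begin{lemma}\label{lem:descend}
Suppose that a window of scale $L$ around $x$ is tame and not crowded. If $L/2$ is a scale, then some window of scale $L/2$ around $x$ is tame.
\end{lemma}

\begin{proof}
For each pair of districts, take the set of edges of $D_A$ that separate them. We check that these sets form a system. Before the root is identified, their union is a plane graph with at most $65g$ faces and no vertex of degree one. At a vertex of degree two, both edges belong to the same set. By Euler's formula, the degrees of the other vertices sum to at most $6\cdot65g\le400g$. Identifying vertices does not increase the number of odd ones.

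Let $\kappa(B)$ be the number of districts with a vertex in the box $B$. These vertices induce a connected graph, so $N(B)\ge\kappa(B)-1$. At every size, therefore,
\begin{equation}\label{eq:kappa}
\sum_B(\kappa(B)-2)_+<g\log^9n .
\end{equation}

Choose the center of a square $W'$ of side $4L$ uniformly among the points of $(4\Z)^2$ within distance $L/2$ of the center of $x$. With probability at least $3/4$, it is a window of scale $L/2$. It always lies in $W$ at distance at least $L/2$ from $\partial W$.

For (T2), take $\rho=32d$. By \eqref{eq:kappa}, fewer than $g\log^9n$ boxes meet three districts. Each meets the ring of $W'$ with probability $O(1/L)$. By \eqref{eq:ks}, $g\log^9n/L=\sqrt{g/s}\,\log^9n=o(1)$. So (T2) holds with probability $1-o(1)$.

For (T1), take $\rho=\Theta(\sqrt s/\log^{10}n)$. Each box meets the ring of $W'$ with probability $O(\rho/L)$. With probability at least $0.9$, these boxes contribute
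\[
O(g\log^9n\cdot\rho/L)=O(\sqrt g/\log n)
\]
to \eqref{eq:kappa}. Each sector $I$ of $W'$ is covered by $O(w/\rho)=O(\sqrt g/\log^{11}n)$ boxes, and each box meets $O(1)$ sectors. Thus $J_I\le O(\sqrt g/\log^{11}n)+X_I$, where $X_I\ge0$ and $\sum_IX_I=O(\sqrt g/\log n)$. It follows that
\[
\sum_IJ_I^2=O\bigl(\log^{21}n\cdot g/\log^{22}n\bigr)+O\bigl(g/\log^2n\bigr)\le g/4 .
\]
This is (T1) at scale $L/2$. Some center satisfies all three requirements.
\end{proof}

\begin{lemma}\label{lem:long}
Let $L$ be a scale, and suppose that a district $P$ has diameter at least $D\ge L\log^{10}n$. Then there is a vertex $x$ such that every window of scale $L$ around $x$ is crowded.
\end{lemma}

\begin{proof}
The outer boundary of $P$ is connected and has diameter at least $D$. It contains at least $D/(5L)$ lattice points at mutual distances greater than $4L$. For one of them, $z$, the part of $P$ within distance $2L$ has area at most $5sL/D$. Let $x$ be a vertex of $P$ with corner $z$, and take any window of scale $L$ around $x$.

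Let $\gamma$ be a simple lattice path in $\partial P$ that starts at $z$ and stops on first reaching distance $L$. Let $\Gamma_1$ be the set of edges of $D_A$ on $\gamma$, and let $\Gamma_2$ be the set of the other edges of $D_A$ on $\partial P$. Their union is dual to an edge cut, so all its degrees are even. The parts of $\gamma$ along $\partial G$ collapse to the root, so $\Gamma_1$ has at most two odd vertices. Hence $\{\Gamma_1,\Gamma_2\}$ is a system.

By symmetry, assume that the ends of $\gamma$ are at horizontal distance $L$. Then $\gamma$ crosses each of $L$ columns of vertices an odd number of times. In each such column, some maximal vertical interval of $P$ has exactly one of its two ends on $\gamma$. Let $\rho$ be the least power of two that is at least $10s/D$. Since $\sqrt s\log^{10}n\le D\le s$, we have $\rho\le\sqrt s$. By the choice of $z$, at least $L/2$ of the $L$ intervals have length at most $\rho$.

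Each short interval lies in a $\rho$-box $B$. One of its ends is in $\Gamma_1$ or on $\partial G$, and the other is in $\Gamma_2$ or on $\partial G$. They are not both on $\partial G$, since $\rho<n/3$. So $N(B)\ge2$. A box contains $2\rho$ columns, so the excess is at least
\[
\frac{L}{4\rho}\ge\frac{LD}{80s}\ge\frac{g\log^{10}n}{80}\ge g\log^9n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Put $D=\lambda\sqrt s$. We may assume $D\le n$. Let $L$ be the largest power of two that is at most $D/\log^{10}n$. Then $g=L^2/s\ge\lambda^2/(4\log^{20}n)\ge\log^{90}n$, so $L$ is a scale. There are at most $n^3$ windows. By Lemma~\ref{lem:crowd}, except with probability
\[
n^3e^{-g}\le\exp(-\lambda^2/\log^{21}n),
\]
no window of scale at least $L$ is both tame and crowded.

Assume this, and fix any vertex $x$. A window around $x$ whose scale lies in $[n,2n)$ contains $G$. Its ring is empty, so it is tame, and hence not crowded. Applying Lemma~\ref{lem:descend} repeatedly, we find a window of scale $L$ around $x$ that is tame, and hence not crowded. By Lemma~\ref{lem:long}, no district has diameter at least $D$.
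\end{proof}

\section{Fraction of balanced partitions in a window}\label{sec:fraction}

We now prove Proposition~\ref{prop:screen}. For each frozen exterior $A$, we design one plan that cuts few edges of $A$ and has simple boundaries inside $R$. We then show that a uniform spanning tree of $H_A$ has a reasonable chance of nearly agreeing with a perturbation of that plan.

Call a dyadic segment \emph{inner} if both dyadic squares having it as a side lie in $R$. A plan has \emph{complexity} at most $m$ if there are $m$ inner segments that cross every cut edge of $G[R]$. The \emph{rim} is the set of vertices of $R$ that touch $\partial R$.

\subsection{From One Plan to Many Trees}

\begin{lemma}\label{lem:smooth}
Let $\chi$ be a plan of complexity at most $m$, and let $\tau$ be a uniform spanning tree of $H_A$. With probability at least $\exp(-O(m\log^3n))$, there is a plan $\chi'$ that agrees with $\chi$ outside $R$ and on the rim, and cuts only $O(m\log^2n)$ edges of $\tau$ in $G[R]$.
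\end{lemma}

\begin{proof}
First consider a square $Q=[-a,a]^2$ with $a\ge2$. A \emph{bisection} of $Q$ is a partition into two connected sets of equal size that agrees with the left--right partition on the vertices touching $\partial Q$. We claim that, with probability at least $a^{-O(1)}$, some bisection cuts at most two edges of a uniform spanning tree of $Q$.

Run Wilson's algorithm on the dual of $Q$, rooted at the outer face, starting from $(0,1)$ and $(0,-1)$. With probability $\Omega(a^{-2})$, the first walk avoids the horizontal axis and first reaches $\partial Q$ at $(0,a)$. To see this, run the two coordinates independently in continuous time. The vertical one reaches $a$ before $0$, within time $O(a^2)$, with probability $\Omega(1/a)$. At any such time, the horizontal one is at $0$ and has not reached $\pm a$ with probability $\Omega(1/a)$.

Require also that the second walk satisfies the same condition rotated by a half turn. Join the two loop erasures through $(0,0)$. The result is a simple path from $(0,-a)$ to $(0,a)$ that crosses at most two tree edges. Let $Y$ be the area to its left above the horizontal axis, and $Y'$ the area to its right below that axis. Given the two conditions, $Y$ and $Y'$ are independent and identically distributed on $\{0,\dots,2a^2\}$. They are therefore equal with probability at least $1/(2a^2+1)$, and then the path gives a bisection. This proves the claim.

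Apply Lemma~\ref{lem:tiles} to the $m$ segments, with $a_0=1$. A tile bordering one of them lies in $R$ by (3), and in a single district by (2). The cut edges of $G[R]$ therefore cross $O(m\log n)$ segments $e$, each the common side of two such tiles in different districts. The open square with diagonal $e$ lies within those two tiles, and these open squares are disjoint for different $e$. Cover $e$, except for length $O(1)$ at its ends, by $O(\log n)$ non-overlapping axis-parallel squares that lie in this open square and are halved by $e$. Their sides are powers of two, at least $4$, that grow geometrically away from the ends of $e$.

There are $O(m\log^2n)$ such squares in all. The event in the claim is decreasing in the set of tree edges. By Fact~\ref{fact:dom}, it holds for $\tau$ in all the squares with probability at least $n^{-O(m\log^2n)}$. Replace the straight boundary in each square by its bisection. This preserves the size of every district. It also preserves connectivity and the rim, because the vertices along the boundary of each square keep their districts. The new plan cuts at most two edges of $\tau$ in each square, and $O(1)$ more for each $e$.
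\end{proof}

\subsection{Designing the Plan}

Call a dyadic square of side $4$ a \emph{unit}, and one of side $2$ a \emph{quad}. The following lemma lets us cut a simple region into connected pieces of any required size.

\begin{lemma}\label{lem:cycle}
Let $U\subseteq R$ be a connected union of units whose boundary is covered by $m$ dyadic segments of length at least $4$. The quads of $U$ have a cyclic order, with consecutive quads adjacent, with the following property. Whenever the order is cut into $q$ arcs, the boundaries between the arcs are covered by $O(m\log^2n+q\log n)$ inner segments.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tiles} with $a_0=4$, the region $U$ is a union of $O(m\log n)$ tiles. Order the quads of each tile along the Moore curve, the closed form of the Hilbert curve. This is a Hamiltonian cycle on the quads in which each dyadic subsquare is an arc. Like any Hamiltonian cycle, it uses both edges at each corner quad.

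By (1), two adjacent tiles have a common corner at an end of their common side. At that corner, both cycles have an edge along the common side. Exchanging these two edges for the two edges that join their ends across the side merges the cycles. Do this along a spanning tree of the tiles. No edge is used twice: a side of a tile has at most two neighbors, which use different corners, and a side of length $4$ has only one.

Now cut the resulting cycle into $q$ arcs. A proper dyadic subsquare of a tile meets two arcs only if it contains an exchanged edge or a cut. This happens for $O(m\log n+q)$ squares of each size. So $U$ is a union of $O(m\log^2n+q\log n)$ dyadic squares, each within one arc. The common sides of adjacent squares are the required segments.
\end{proof}

\begin{lemma}\label{lem:design}
For every $A\in\cA$ there is a plan of complexity $O(g\log^5n)$ that cuts $O(g)$ edges of $A$ and $O(g)$ edges between $R$ and the ring.
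\end{lemma}

The blocks may be long, nested, or only a few vertices short of a full district. We first regroup them into a small number of connected sets of size at most $s$. We then grow each set into $R$ until it has size exactly $s$, and divide what remains using Lemma~\ref{lem:cycle}.

\begin{proof}
Fix a balanced forest $F$ with $A(F)=A$ for which $W$ is tame. We keep all its districts that miss $R$ and the ring.

\medskip\noindent\emph{Step 1: regrouping the blocks.}
Root each block at a ring vertex. Let $\nu(v)$ be the number of ring vertices in the subtree of $v$. Each non-ring vertex $v$ points to its parent if $\nu(v)=0$, and otherwise to a child with the least positive value of $\nu$. The \emph{cell} of a ring vertex consists of that vertex and all vertices whose pointers lead to it. Cells partition the blocks and have size at most $s$. A cell is a descending path to its ring vertex, with ring-free subtrees attached. Whenever the path passes a second child with $\nu>0$, the value of $\nu$ at least halves. So only $O(\log n)$ edges of $A$ leave any cell.

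For each stretch of an open side, call the union of the cells along it a \emph{node}. Nodes are connected through the ring. The nodes along a sector $I$ have total size at most $J_Is$. By (T2), each node has size at most $2s$. Also by (T2), two stretches that are consecutive on $\partial R$, possibly around a corner, cannot both have nodes of size greater than $s$.

Let $\cN$ be the multigraph on the nodes given by the edges of $A$ and the edges of the ring paths, without loops. Its degrees are at most some $\Delta=O(\log n)$. It is outerplanar, because $G$ is planar and the connected set $R$ is adjacent to every node. Put $\theta=1/(2\Delta+4)$, and call a node \emph{heavy} if its size exceeds $\theta s$. We partition the nodes into connected \emph{groups}, as follows.
\begin{itemize}
\item Each heavy node is a group.
\item After the heavy nodes are deleted, each component of size less than $\theta s$ is a \emph{small} group.
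\item Each remaining component is divided into \emph{large} groups, of size between $\theta s$ and $s/2$.
\end{itemize}

To divide a component, we use a spanning tree whose fundamental cuts have at most $2\Delta+1$ edges (compare \cite{BKMO11}). Such a tree exists for the following reason. Turning around a vertex shows that every face is within dual distance $\Delta$ of the outer face. So the tree complementary to a breadth-first tree of the dual will do. Root this tree, and repeatedly remove a minimal rooted subtree of size at least $\theta s$. Join any final remainder to an adjacent piece. Each piece has size at most $(\Delta+2)\theta s=s/2$.

There are at most $J/\theta$ heavy nodes and at most $J/\theta$ large groups. An edge between two large groups lies in the fundamental cut of a removed tree edge. So $O(J\log^2n)$ edges of $\cN$ join different groups.

Next choose a \emph{representative} node in each group. A heavy node represents itself. A small group contains a node that is at the end of a side or next to a heavy node along a side, and we choose such a node. Any $j$ large groups have total size at least $j\theta s$, so the sectors they meet satisfy $\sum J_I\ge j\theta$. By Hall's theorem, their representatives can be chosen with at most $\lceil J_I/\theta\rceil$ in each sector $I$. Altogether, $I$ contains $O(1+J_I\log n)$ representatives.

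Finally we define the \emph{atoms}, which will grow into districts. A group of size at most $s$ is an atom. Any other group is a single node of size at most $2s$, which we \emph{split}. Read its cells in order along the side, and find the one at which the total size first exceeds $s$. The cells before it, the cell itself, and the cells after it (if any) form the first, middle and last atoms. We also create one empty atom for each closed side. Every atom is connected and has size at most $s$. There are $O(J\log n)$ atoms, and $O(J\log^2n)$ edges of $A$ join different atoms.

\medskip\noindent\emph{Step 2: moving the boundaries off the sides.}
\emph{Mark} a stretch if it is at the end of a side, or its node is a representative, or its node is next to a node of another group along its side. There are $O(J\log^2n)$ marked stretches. A maximal sequence of consecutive unmarked stretches is a \emph{run}. Each run belongs to a single atom of size at most $s/2$, and each closed side has exactly one run.

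Let $h$ be the largest power of two that is at most $s/(1000L)$. By \eqref{eq:ks}, $h\ge4$. Divide each run into maximal dyadic intervals whose length $a$ satisfies $4\le a\le h$ and $a\le\max(4,\delta/100)$. Here $\delta$ is the distance from the interval to the ends of the run. The lengths of neighboring intervals differ by a factor of at most $2$. Over each interval erect a rectangle in $R$, with height in $[a,2a)$, ending on a line whose coordinate is a multiple of $a$. The union of these rectangles is the \emph{cap} of the run. Add it to the atom of the run.

The caps have total area at most $64L\cdot2h<s/2$, so the atoms still have size at most $s$. Their boundaries inside $R$ are covered by $O(L/h+J\log^3n)=O(g)$ inner segments of length at least $4$. An edge between $R$ and the ring can now be cut only along a marked stretch.

\medskip\noindent\emph{Step 3: growing the atoms.}
Give each atom a \emph{port}, which is a rim vertex adjacent to it, and a \emph{base}, which is a point on a marked stretch.
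\begin{itemize}
\item For an unsplit group, the base is the midpoint of the stretch of its representative. The port is a rim vertex touching the base.
\item For the middle atom of a split node, the base is the midpoint of the stretch. The port is the rim vertex adjacent to its ring vertex.
\item For the first atom of a split node, the port is the first rim vertex along the stretch. The base is the nearer quarter point of the preceding stretch of $\partial R$, which may be around a corner. The last atom is treated symmetrically.
\item For a closed side, the base is the midpoint of its first stretch. The port is the rim vertex of that stretch next to the cap.
\end{itemize}
The \emph{lead} of an atom is the shortest rim path containing its port and all rim vertices within distance $d/20$ of its base. Leads lie along marked stretches. They are disjoint, because two consecutive stretches are never both split. Bases on one side are at least $d/4$ apart, and at least $d/4$ from the ends of their stretches.

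A lead has bounded length, so we attach to it a \emph{finger} of area at least $2s$. Consider a sector $I$ of length $b$ containing $t=O(1+J_I\log n)$ bases. We have
\begin{equation}\label{eq:room}
\frac{b^2}{s(t+1)}=\Omega(\log^2n)\qquad\text{and}\qquad\frac b{3(t+1)}\ge\frac d2 .
\end{equation}
If $b\ge w$, this follows from $t=O(\sqrt g\log n)$, $w^2=gs/\log^{42}n$, $g\ge\log^{90}n$ and $s\ge n$. Otherwise $I$ is a side of the lake, $b=\ell\ge\sqrt s\log n$ and $t=1$.

Use coordinates in which $I=[0,b]\times\{0\}$ and the height $y$ increases into $R$. The word ``dyadic'' still refers to the original coordinates. Let $x_1<\dots<x_t$ be the bases, and put $x_0=0$ and $x_{t+1}=b$. For $0\le i\le t+1$, draw the straight line
\[
\text{from }\ (x_i,0)\ \text{ to }\ \Bigl(\frac b3+\frac{ib}{3(t+1)},\ \frac b6\Bigr).
\]
Along each line $|dx/dy|\le4$. By \eqref{eq:room}, the horizontal gap between consecutive lines at height $y$ is at least $d/4+y/(t+1)$.

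Divide the heights into maximal dyadic intervals whose length $a$ satisfies
\[
4\le a\le\max\Bigl(4,\ \frac{y}{1000(t+1)}\Bigr),
\]
where $y$ is the lower end of the interval. Keep those with $y<b/7$, and call them \emph{rows}. There are $O((t+1)\log n)$ rows, and neighboring rows differ in length by a factor of at most $2$. For $1\le i\le t$, finger $i$ has thirteen dyadic squares of side $a$ in each row. They are a central square, containing the point where line $i$ enters the row, and six squares on either side. The whole bottom side of the central square rests on the finger's previous row. By \eqref{eq:room}, the finger has area $\Omega(b^2/(t+1))\ge2s$.

We check that the fingers and caps are pairwise disjoint as closed sets.
\begin{itemize}
\item At height $y$, a finger stays within $11a\le44+y/(90(t+1))$ of its line. This is less than a tenth of the gap. So the fingers of $I$ are disjoint and lie strictly between lines $0$ and $t+1$.
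\item At height $y$, a finger is within horizontal distance $5y+28$ of its base. At distance $\delta$ from the end of its run, a cap has height at most $8+\delta/50$. A base is at least $d/4$ from every run on its side, so its finger misses those caps.
\item The fingers and caps of a side lie over that side, at height $o(L)$, below the lines of slope $1/2$ through its endpoints. They therefore miss those of the other sides.
\end{itemize}

Order the units of a finger row by row. In each row take the central square, then the squares to its right, then the squares to its left, always moving outward. Within a square use the recursive Z-order, starting from a bottom corner that touches the part of the row already taken, if there is any. An initial segment of this Z-order is a Young diagram made of $O(\log n)$ dyadic squares. Hence every nonempty initial part of a finger is a topological disc that meets $\partial R$ in one interval. Its boundary inside $R$ is covered by $O((t+1)\log n)$ inner segments of length at least $4$. By (T1), the total over all fingers is
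\[
\sum_IO\bigl((1+J_I\log n)^2\log n\bigr)=O(g\log^3n).
\]

Now grow each atom. Reserve the $16$ vertices at the end of its lead that lies beyond the base, as seen from the port. Starting at the port, add the unreserved vertices of the lead one at a time, keeping the atom connected, and stop if its size reaches $s$. If it does not, add the units of the finger in order, for as long as the size stays at most $s$. The rim vertices of the finger belong to the unreserved part of the lead, so the atom remains connected. Fewer than $16$ vertices are then missing, and we take them from the reserve. Every atom is now a connected set of exactly $s$ vertices.

\medskip\noindent\emph{Step 4: dividing the rest.}
Let $U$ be $R$ without the caps and the finger units that were used. We have removed disjoint closed discs, each meeting $\partial R$ in one interval, so $U$ is connected. It is a union of units. Its boundary runs along caps, fingers and marked stretches, so it is covered by $O(g\log^3n)$ dyadic segments of length at least $4$. Order its quads by Lemma~\ref{lem:cycle}.

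Let $U'$ be $U$ without the lead vertices that were used. All other vertices of $G$ have been placed in districts, so $|U'|=qs$ for an integer $q\le64g$. Call a quad \emph{damaged} if it has lost a vertex. Only rim vertices were lost, so every quad is still nonempty and connected, and adjacent quads are still adjacent. At a corner of $R$ this uses two observations: a lead that turns the corner starts at the corner vertex, and at most one of the two stretches there is split. Thus a remaining corner vertex never loses both of its neighbors.

List $U'$ cyclically, quad by quad, and cut the list after every $s$ vertices. There are $s$ possible offsets. By \eqref{eq:ks} and \eqref{eq:J}, there are $O(J\log n)=o(s)$ damaged quads. We can therefore choose the offset so that no cut falls in a damaged quad, or in a quad next to one in the order. If a cut falls inside a quad, choose distinct vertices $u$ and $v$ in it, adjacent to the previous and the next quad respectively. Divide its $4$-cycle into two paths of the required sizes, one containing $u$ and the other $v$. This partitions $U'$ into connected districts of size $s$.

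Lemma~\ref{lem:cycle} contributes $O(g\log^5n)$ to the complexity. The caps and fingers contribute $O(g\log^3n)$, and the leads and divided quads contribute $O(g)$ segments of length one. By Steps 1 and 2, the plan cuts $O(J\log^2n)=O(g)$ edges of $A$ and $O(g)$ edges between $R$ and the ring.
\end{proof}

\subsection{Counting}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
Fix $A\in\cA$, and apply Lemma~\ref{lem:smooth} to the plan of Lemma~\ref{lem:design}. For at least $T(H_A)\exp(-O(g\log^8n))$ spanning trees $\tau$ of $H_A$, some plan cuts only $O(g\log^7n)$ edges of $A\cup\tau$.

The set $A\cup\tau$ is a forest of $G$ with at least $|V|-k$ edges. Delete its cut edges, and extend what remains to a spanning tree of each district. This adds no more edges than it deletes. So $A\cup\tau$ differs from a balanced forest in $O(g\log^7n)$ edges. There are at most $Zn^{O(g\log^7n)}$ edge sets with this property, and $A\cup\tau$ determines both $A$ and $\tau$. Summing over $A$ proves the proposition.
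\end{proof}

The window containing all of $G$ gives the comparison with rejection sampling made in the introduction.

\begin{corollary}\label{cor:fraction}
In the setting of Definition~\ref{def:lake}, suppose that $k\ge\log^{90}n$. Then a fraction at least $\exp(-O(k\log^8n))$ of the $k$-component spanning forests of $G$ are balanced. Consequently, rejection sampling draws from $\mu$, up to any constant total variation error, in expected time $\exp(O(k\log^8n))$.
\end{corollary}

\begin{proof}
A window of scale $L\in[n,2n)$ has $k\le g\le5k$, $\cA=\{\emptyset\}$ and $H_\emptyset=G$. Proposition~\ref{prop:screen} gives $Z\ge T(G)\exp(-O(k\log^8n))$. Every $k$-component spanning forest arises by deleting $k-1$ edges from a spanning tree, so there are at most $n^{2(k-1)}T(G)$ of them. As in \cite{CLLV22}, the up-down walk \cite{ALOVV21} samples such a forest with error $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$. Take $\varepsilon$ to be a small multiple of the balanced fraction, and repeat until the forest is balanced.
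\end{proof}

\begin{thebibliography}{ALOVV21}

\bibitem[ACH$^+$26]{ACH26} H.~A. Akitaya, S.~Cannon, G.~Herschlag, G.~Schoenbach, K.~Tapp and J.~Tucker-Foltz. The Balanced Up-Down walk. arXiv:2602.11993, 2026.

\bibitem[ALOVV21]{ALOVV21} N.~Anari, K.~Liu, S.~Oveis Gharan, C.~Vinzant and T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. \emph{STOC}, 2021.

\bibitem[AS21]{AS21} S.~Armstrong and S.~Serfaty. Local laws and rigidity for Coulomb gases at any temperature. \emph{Ann. Probab.} 49, 2021.

\bibitem[ACHHM23]{ACHHM23} E.~Autry, D.~Carter, G.~Herschlag, Z.~Hunter and J.~Mattingly. Metropolized forest recombination for Monte Carlo sampling of graph partitions. \emph{SIAM J. Appl. Math.} 83, 2023.

\bibitem[BKMO11]{BKMO11} H.~L. Bodlaender, K.~Kozawa, T.~Matsushima and Y.~Otachi. Spanning tree congestion of $k$-outerplanar graphs. \emph{Discrete Math.} 311, 2011.

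\bibitem[CDRR22]{CDRR22} S.~Cannon, M.~Duchin, D.~Randall and P.~Rule. Spanning tree methods for sampling graph partitions. arXiv:2210.01401, 2022.

\bibitem[CPT24]{CPT24} S.~Cannon, W.~Pegden and J.~Tucker-Foltz. Sampling balanced forests of grids in polynomial time. \emph{STOC}, 2024.

\bibitem[CLLV22]{CLLV22} M.~Charikar, P.~Liu, T.~Liu and T.-D. Vuong. On the complexity of sampling redistricting plans. arXiv:2206.04883, 2022.

\bibitem[DDS21]{DDS21} D.~DeFord, M.~Duchin and J.~Solomon. Recombination: a family of Markov chains for redistricting. \emph{Harvard Data Science Review} 3(1), 2021.

\bibitem[EJV26]{EJV26} M.~Emre, D.~C. Jerison and E.~Veomett. Connectivity of districting metagraphs. arXiv:2606.10152, 2026.

\bibitem[FM92]{FM92} T.~Feder and M.~Mihail. Balanced matroids. \emph{STOC}, 1992.

\bibitem[FP23]{FP23} A.~Frieze and W.~Pegden. Subexponential mixing for partition chains on grid-like graphs. \emph{SODA}, 2023.

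\bibitem[LL10]{LL10} G.~F. Lawler and V.~Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.

\bibitem[Leb17]{Leb17} T.~Lebl\'e. Local microscopic behavior for 2D Coulomb gases. \emph{Probab. Theory Related Fields} 169, 2017.

\bibitem[LSM61]{LSM61} E.~Lieb, T.~Schultz and D.~Mattis. Two soluble models of an antiferromagnetic chain. \emph{Ann. Physics} 16, 1961.

\bibitem[LP16]{LP16} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem[MS01]{MS01} R.~Moessner and S.~L. Sondhi. Resonating valence bond phase in the triangular lattice quantum dimer model. \emph{Phys. Rev. Lett.} 86, 2001.

\bibitem[PT22]{PT22} A.~D. Procaccia and J.~Tucker-Foltz. Compact redistricting plans have many spanning trees. \emph{SODA}, 2022.

\bibitem[STCR95]{STCR95} N.~C. Saldanha, C.~Tomei, M.~A. Casarin and D.~Romualdo. Spaces of domino tilings. \emph{Discrete Comput. Geom.} 14, 1995.

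\bibitem[SFLLM05]{SFLLM05} A.~Seidel, H.~Fu, D.-H. Lee, J.~M. Leinaas and J.~Moore. Incompressible quantum liquids and new conservation laws. \emph{Phys. Rev. Lett.} 95, 2005.

\bibitem[Tap21]{Tap21} K.~Tapp. Spanning tree bounds for grid graphs. arXiv:2109.05987, 2021.

\bibitem[TF23]{TF23} J.~Tucker-Foltz. Locked polyomino tilings. arXiv:2307.15996, 2023.

\bibitem[Wil96]{Wil96} D.~B. Wilson. Generating random spanning trees more quickly than the cover time. \emph{STOC}, 1996.

\end{thebibliography}
\end{document}
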